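# An inexact semismooth Newton–Krylov method of linear complexity for semilinear elliptic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact semismooth Newton–GMRES method is studied for the five-point discretization of a semilinear elliptic control problem with box constraints. The line search is replaced by a search over cellwise constant shifts of the costate. The method approaches the stationary set from every starting point. Near a regular solution it converges superlinearly, and the usual convergence quotient is multiplied by $O(h^{1/6})$, where $h$ is the grid size. Strict complementarity is not required. Under a mesh-independent error bound, any accuracy $h^s$ is reached in a bounded number of iterations and in $O(N)$ arithmetic operations, where $N$ is the number of grid points. Without the error bound, the same holds on average over a fixed number of Fourier coefficients of the target.

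**Keywords:** Optimal control; Inexact semismooth Newton method; Krylov subspace method; Superlinear convergence; Global convergence; Linear complexity

## 1. Introduction

This paper concerns the nonconvex problem

$$\min_u\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

$$\text{s.t.}\quad -\Delta y+S(y)=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b, \tag{1.2}$$

where $\Omega=(0,1)^2$, $\alpha>0$, $S$ is nondecreasing and $u_a,u_b\in L^\infty(\Omega)$.

Chen and Chen [1] solve the finite difference optimality system by a semismooth Newton–GMRES method with a nonmonotone line search. Their Theorems 4.3 and 4.4 state superlinear and global convergence under three hypotheses: a positivity condition that makes the slanting function invertible, Lipschitz continuity of that function near the solution, and compactness of a level set. The second hypothesis forces strict complementarity, because the slanting function jumps at the bounds. Neither the number of iterations nor the total work is bounded there.

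Other analyses improve parts of this statement. Hintermüller and Ulbrich [2] prove local mesh independence under strict complementarity. Casas and Mateos [3] obtain quadratic convergence of SQP under strict complementarity and a no-gap second-order condition. Globalized semismooth Newton methods are given in [4] for strongly convex problems and in [5, 6] for nonconvex ones. These rates do not improve as $h\to0$. For the tolerance $h^s$, a mesh-independent linear rate gives $O(\log(1/h))$ iterations, and even a quadratic rate gives only $O(\log\log(1/h))$.

Rates that improve under refinement go back to Hackbusch's multigrid method of the second kind [7]. Drăgănescu and Saraswat [8] obtain them for the linear systems inside a semismooth Newton method, which leaves the outer iteration unchanged. The closest work is that of Gong, Xie and Yan [9]. Their nonlinear correction gains a factor proportional to the coarse mesh size, and nested iteration then reaches the discretization error. However, each iteration on their coarse problem evaluates the projection on the fine grid, and the number of these iterations remains a factor in their work estimate. In the semilinear case they assume that the Hessian is coercive on all of $L^2(\Omega)$.

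We keep the discrete system, the Newton matrix and the forcing condition of [1], and change the globalization. This gives three results.

1. For all data and all starting points, the residuals satisfy $\sum_{k\ge1}r_k^2\le Ch^{1/3}$ (Theorem 4.1).
2. A local error bound gives $r_{k+1}=O(h^{1/6}r_k)$. At a regular solution, $r_{k+1}=O(h^{1/6}(\eta_k+r_k)r_k)$, where $\eta_k$ is the forcing term. The positivity condition of [1] alone suffices for this, and for almost every target no condition is needed (Theorem 4.2).
3. Accuracy $\epsilon$ takes $O(\ell)$ iterations and $O(N\ell^3)$ operations, where $\ell=1+\log(1/\epsilon)/\log(1/h)$. This holds under a global error bound, and on average without it (Theorem 4.3). All inner iterations are counted. For $\epsilon=h^s$ the work has the optimal order $O(N)$.

Several ingredients are borrowed. First-order corrected coarse models appear in [10], and a proximal version in [11]. Sorting breakpoints is the classical device for quadratic knapsack problems [12]. Generic regularity via Sard's theorem follows [13], and covering near-critical values is Yomdin's idea [14]. Averaging over the data is in the spirit of smoothed analysis; see [15] for continuous optimization.

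Section 2 introduces the discrete system and its coarse counterpart. Section 3 gives the algorithm and the cost of its steps. Section 4 proves the convergence and complexity theorems.

## 2. Discrete optimality system and its coarse approximation

Let $n\ge2$ and $h=1/n$. Let $X$ be the space of functions on the $N=(n-1)^2$ interior nodes, with inner product $(v,w)=h^2\sum vw$. Then $\|v\|\le\|v\|_\infty\le n\|v\|$. A grid function also denotes the corresponding diagonal matrix.

Let $A=-\Delta_h$ be the five-point operator and $K=A^{-1}$. For pairs $z=(y,p)$ write $\mathbf A=\operatorname{diag}(A,A)$ and $\|z\|_A=\|\mathbf Az\|$; other bold letters are defined in the same way. With $\Phi(v)=\max\{u_a,\min\{u_b,v\}\}$, the system of [1] is

$$F(z)=\begin{bmatrix}Ay+S(y)-\Phi(p/\alpha)-f\\ Ap+S'(y)p+y-y_d\end{bmatrix}=0. \tag{2.1}$$

**Assumption 2.1.** $S\in C^3(\mathbb R)$, $S'\ge0$, $u_a\le u_b$, and $|S(0)|,\|f\|,\|y_d\|,\|u_a\|_\infty,\|u_b\|_\infty\le R_0$.

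This is the only standing assumption. Constants $C,C_1,C_2$ depend only on $\alpha$, $S$ and $R_0$.

The functions $\phi_{ij}=2\sin(i\pi x_1)\sin(j\pi x_2)$, $1\le i,j<n$, form an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_{ij}\ge4(i^2+j^2)$. Let $P_m$ be the orthogonal projection onto those with $i,j\le m$. Then

$$\|(I-P_m)v\|\le\frac{\|Av\|}{4m^2}. \tag{2.2}$$

Put $M=\lfloor n^{1/3}\rfloor$ and $H=1/M$, so that $h^{1/3}\le H\le2h^{1/3}$. Split $\{1,\dots,n-1\}$ into $M$ intervals whose lengths differ by at most one. Their products are the $M^2$ *cells*. Let $Q$ be the orthogonal projection onto the space $X_H$ of cellwise constant functions, and set $K_H=QP_MKQ$.

**Lemma 2.1.** *We have $\|K-K_H\|\le H$. Each $T\in\{K,K_H\}$ is symmetric positive semidefinite and satisfies $\|Tv\|_\infty\le\|v\|$.*

*Proof.* Since $\lambda_{ij}\ge8ij$, we have $\|P_mKv\|_\infty\le2(\sum\lambda_{ij}^{-2})^{1/2}\|v\|\le\|v\|$ for every $m$. As $Q$ increases neither norm, the second claim follows.

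The graph Laplacian of a cell with at most $l$ nodes per side has spectral gap at least $4\sin^2(\pi/2l)\ge4/l^2$. Here $lh\le2H$, so $\|(I-Q)v\|^2\le H^2(Av,v)$. Hence $\|(I-Q)K\|\le H/\sqrt8$. The identity

$$K-K_H=(I-Q)K+QK(I-Q)+Q(I-P_M)KQ$$

and (2.2) give $\|K-K_H\|\le H/\sqrt2+H^2/4\le H$. ∎

Let $U_{ad}=\{u\in X:u_a\le u\le u_b\}$. For $u\in U_{ad}$, the state equation can be written $(A+c)y=f+u-S(0)$ with some $c\ge0$. The discrete maximum principle gives $|y|\le K|f+u-S(0)|\le3R_0$.

We therefore replace $S(t)$ by $S(0)+\int_0^t\chi S'$, where $\chi\ge0$ is a smooth cutoff equal to one on $[-3R_0-1,3R_0+1]$. This changes neither the states, nor the zeros of $F$, nor $F$ at the iterates $z_k$ below. From now on, $|S|,|S'|,|S''|,|S'''|\le L$ for some $L\ge1$.

For $T\in\{K,K_H\}$ and $0\le c\le L$, put $R=T^{1/2}(I+T^{1/2}cT^{1/2})^{-1}T^{1/2}$. This operator is symmetric, $\|R\|\le1$, and

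$$R=T(I-cR),\quad (I+Tc)^{-1}=I-Rc,\quad (I+cT)^{-1}=I-cR,\quad \|Rv\|_\infty\le(1+L)\|v\|. \tag{2.3}$$

For $T=K$ it equals $(A+c)^{-1}$.

Let $\Psi(v)$ stand for $S(v)$ or $cv$, and consider

$$v=T(q-\Psi(v)). \tag{2.4}$$

By (2.3) there is at most one solution. Starting from $v=0$, the iteration

$$v\leftarrow v-\frac{v-T(q-\Psi(v))}{1+L} \tag{2.5}$$

converges to a solution at the rate $L/(1+L)$. Indeed, after the substitution $v=T^{1/2}x$, its Jacobian is symmetric with spectrum in $[0,L/(1+L)]$.

We may thus define $y_T(u)$, $p_T(u)$ and $g_T(u)$ by

$$y_T=T(f+u-S(y_T)),\qquad p_T=T(y_d-y_T-S'(y_T)p_T),\qquad g_T=\tfrac12\|y_T-y_d\|^2 .$$

The subscript is dropped for $T=K$ and written $H$ for $T=K_H$. Set $z(u)=(y(u),p(u))$ and $J(u)=g(u)+\frac\alpha2\|u\|^2$. Note that $g_H(u)$ depends only on $Qu$.

**Lemma 2.2.** *On $U_{ad}$ we have $\nabla g_T=-p_T$, $\|z(u)\|_A\le C$, and*

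$$C^{-1}\|u-v\|\le\|z(u)-z(v)\|_A\le C\|u-v\|.$$

*There is $\Lambda\ge8/\alpha$, depending only on $\alpha,S,R_0$, such that on $U_{ad}$*

$$\|g_H''\|\le\Lambda,\qquad \|g''-g_H''\|\le\Lambda H. \tag{2.6}$$

*Proof.* Let $R_T$ correspond to $c_T=S'(y_T)$. Then $p_T=R_T(y_d-y_T)$, and $\|y_T\|_\infty,\|p_T\|_\infty\le C$. Implicit differentiation gives

$$y_T'=R_T,\qquad \nabla g_T=-p_T,\qquad g_T''=R_TW_TR_T,\qquad W_T=1+S''(y_T)p_T .$$

Since $AR=I-cR$ is bounded and $u=Ay+S(y)-f$, all claims but the last follow.

For the last one, subtract the two state equations. With a secant coefficient $0\le\bar c\le L$,

$$(I+K_H\bar c)(y-y_H)=(K-K_H)(f+u-S(y)),$$

so $\|y-y_H\|\le CH$. Similarly,

$$(I+K_Hc_H)(R-R_H)=(K-K_H)(I-cR)-K_H(c-c_H)R .$$

By (2.3), $\|wR\|\le(1+L)\|w\|$ for any $w\in X$, where the left side is an operator norm and the right side is the norm of $X$. Hence $\|R-R_H\|\le CH$. It follows that $p-p_H$ and $W-W_H$ have norm at most $CH$ in $X$. The same inequality for $wR$ now gives $\|RWR-R_HW_HR_H\|\le CH$. ∎

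Let $N_{ad}(u)$ be the normal cone of $U_{ad}$ at $u$. We measure stationarity by

$$r(u)=\operatorname{dist}\big(p(u)-\alpha u,\,N_{ad}(u)\big)=\min\{\|q-p(u)\|:\ \Phi(q/\alpha)=u\}.$$

The zeros of $F$ are exactly the points $z(u^*)$ with $r(u^*)=0$; such $u^*$ are called stationary. We have $F(z(u))=(u-\Phi(p(u)/\alpha),0)$ and $(\nabla J(u),u-v)\le r(u)\|u-v\|$. Hence, for $u,v\in U_{ad}$,

$$r(u)\le C_2,\qquad \|F(z(u))\|\le r(u)/\alpha,\qquad J(u)-J(v)\le r(u)\|u-v\|+C\|u-v\|^2. \tag{2.7}$$

## 3. Inexact semismooth Newton–Krylov method with cellwise search

Put $\sigma=2\Lambda H$ and $\beta=\alpha+\sigma$. The following procedure takes the place of the line search.

**Algorithm 1 (cellwise search).** Input: $\bar u\in U_{ad}$ and $0<\tau\le h$.

1. Compute $w$ within distance $\tau$ of $w^0=p(\bar u)-p_H(\bar u)+\sigma\bar u$. Set $v_0=\bar u$ and $j=0$.
2. Find $\xi\in X_H$ such that $v_{j+1}=\Phi((w+\xi)/\beta)$ satisfies
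$$\|\xi+\Lambda Q(v_{j+1}-v_j)-p_H(v_j)\|\le\tau. \tag{3.1}$$
3. Put $\delta_j=\|Q(v_{j+1}-v_j)\|$ and $\Sigma_j=\sum_{i<j}\delta_i^2$. If $\delta_j^2\le\tau^2+H\Sigma_j$, return $u^+=v_{j+1}$. Otherwise increase $j$ and go to step 2.

Step 2 amounts to one strictly monotone scalar equation per cell, so it is solvable.

**Lemma 3.1.** *Algorithm 1 stops after at most $CM\log(1/\tau)$ steps, and*

$$J(u^+)+\frac1C\Big(\frac{r(u^+)^2}{H}+H\|u^+-\bar u\|^2\Big)\le J(\bar u)+C\tau. \tag{3.2}$$

*Proof.* With $e=g-g_H$, define

$$m(v)=\tfrac\alpha2\|v\|^2+g_H(v)+e(\bar u)+(\nabla e(\bar u),v-\bar u)+\tfrac\sigma2\|v-\bar u\|^2 .$$

Then $m(\bar u)=J(\bar u)$ and $\nabla m(v)=\beta v-w^0-p_H(v)$. By (2.6),

$$m(v)\ge J(v)+\tfrac{\Lambda H}2\|v-\bar u\|^2,\qquad \|\nabla m(v)-\nabla J(v)\|\le3\Lambda H\|v-\bar u\|. \tag{3.3}$$

In step $j$, let $s=v_{j+1}-v_j$ and $\nu=w+\xi-\beta v_{j+1}$. Then $\nu\in N_{ad}(v_{j+1})$, so $(\nu,s)\ge0$. From (3.1),

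$$\|\beta v_{j+1}-w^0-p_H(v_j)+\Lambda Qs+\nu\|\le2\tau. \tag{3.4}$$

Using $g_H''=Qg_H''Q$, then (3.4), and finally $\Lambda\ge8/\beta$, we obtain

$$\begin{aligned}m(v_{j+1})-m(v_j)&\le(\beta v_{j+1}-w^0-p_H(v_j),s)-\tfrac\beta2\|s\|^2+\tfrac\Lambda2\delta_j^2\\&\le2\tau\|s\|-\tfrac\beta2\|s\|^2-\tfrac\Lambda2\delta_j^2\\&\le\tfrac\Lambda4\tau^2-\tfrac\Lambda2\delta_j^2 .\end{aligned}$$

A step that does not stop has $\delta_j>\tau$, so it lowers $m$ by at least $\Lambda\delta_j^2/4$. As $m\ge0$, this gives $\Sigma_j\le C$. Such a step also has $\Sigma_{j+1}>(1+H)\Sigma_j+\tau^2$, which proves the bound on the number of steps.

Let $j$ be the last step and $Z=\Sigma_j+H\|u^+-\bar u\|^2$. Summation and (3.3) give

$$J(u^+)\le J(\bar u)-\tfrac\Lambda4Z+\tfrac\Lambda4\tau^2.$$

By (3.3), (3.4) and $\|p_H(v_{j+1})-p_H(v_j)\|\le\Lambda\delta_j$,

$$r(u^+)\le\|\nabla J(u^+)+\nu\|\le2\tau+2\Lambda\delta_j+3\Lambda H\|u^+-\bar u\|.$$

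The stopping test then yields $r(u^+)^2\le C(HZ+\tau^2)$. Since $\tau\le H$, (3.2) follows. ∎

We use the slanting function of [1, 16]:

$$G(z)=\mathbf A+E(z),\qquad E(z)=\begin{bmatrix}S'(y)&-\alpha^{-1}\partial\Phi(p/\alpha)\\ 1+S''(y)p&S'(y)\end{bmatrix},$$

where $\partial\Phi(v)=1$ if $u_a<v<u_b$ and $\partial\Phi(v)=0$ otherwise. The right preconditioner is $\Pi=\mathbf K(I+E\mathbf K_H)^{-1}$, or $\Pi=\mathbf K$ if this inverse does not exist. For $0<\tau\le1$, write

$$\ell(\tau)=1+\frac{\log(1/\tau)}{\log(1/h)} .$$

**Algorithm 2 (ISSNG-C).** Input: $u_0\in U_{ad}$, $\epsilon\in[0,1)$ and forcing terms $\eta_k\in[0,1)$. Write $r_k=r(u_k)$. For $k=0,1,\dots$:

1. Compute $\tilde r_k$ with $r_k\le\tilde r_k\le2r_k+\epsilon/2$. Stop if $\tilde r_k\le\epsilon$. Otherwise set $\tau_k=(k+1)^{-2}\min\{h,\tilde r_0,\dots,\tilde r_k\}^6$.
2. Compute $z_k$ with $\|z_k-z(u_k)\|_A\le\tau_k$.
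3. Apply preconditioned GMRES to $G(z_k)d=-F(z_k)$, starting from zero. Stop it at breakdown, after $\lceil\ell(\tau_k)\rceil$ steps, or as soon as
$$\|F(z_k)+G(z_k)d_k\|\le\eta_k\|F(z_k)\|. \tag{3.5}$$
4. Let $(\hat y_k,\hat p_k)=z_k+d_k$ and $\hat u_k=\Phi(\hat p_k/\alpha)$. If $\|\hat u_k-u_k\|^2>\tilde r_k$, reset $\hat u_k=u_k$.
5. Evaluate $J(u_k)$ and $J(\hat u_k)$ within $\tau_k$. Let $\bar u_k$ be the point with the smaller computed value.
6. Let $u_{k+1}$ be the output of Algorithm 1 for $\bar u_k$ and $\tau_k$.

We count operations in exact arithmetic. Comparisons, integer parts, square roots and values of $\sin,S,S',S''$ have unit cost.

A product with $K$ costs $O(N)$ by the marching method [17]. To recall it, the grid rows of $v=Kq$ satisfy $v_{i+1}=Bv_i-v_{i-1}-h^2q_i$, with $B=\operatorname{tridiag}(-1,4,-1)$ and $v_0=v_n=0$. One sweep with $v_1=0$ reduces the condition $v_n=0$ to a system for $v_1$ whose matrix is a polynomial in $B$. This system is solved in the sine basis in $O(n^2)$ operations, and a second sweep gives $v$.

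A product with $K_H$ on $X_H$ costs $O(M^3)$ after an $O(nM)$ setup. This is because $K_H=\sum_{i,j\le M}\lambda_{ij}^{-1}(Q\phi_{ij},\cdot)Q\phi_{ij}$ and each $Q\phi_{ij}$ is a tensor product. Given $Qq$ and $Qc$, iteration (2.5) therefore solves a coarse equation (2.4) with $\|q\|\le C$ within $\tau\le h$ in $O(M^3\log(1/\tau))$ operations.

**Lemma 3.2.** *Let $u\in U_{ad}$ and $0<\tau\le h$. Then $z(u)$ in the norm $\|\cdot\|_A$, $J(u)$ and $r(u)$ can be computed within $\tau$ in $CN\ell(\tau)^2$ operations. Given $Qu$, $Qf$ and $Qy_d$, the function $p_H(u)$ can be computed within $\tau$ in $CM^3\log(1/\tau)$ operations.*

*Proof.* By (2.3), an error in the state causes an error at most $C$ times as large in $p_H$, respectively in $Ap$. This proves the second claim. The values $J(u)$ and $r(u)$ are Lipschitz functions of $z(u)$ that are evaluated node by node. It remains to solve (2.4) with $T=K$ and $\|q\|\le C$.

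The function $s^*=Av$ satisfies

$$s^*+\Psi(K_Hs^*)=q-\Gamma(s^*),\qquad \Gamma(s)=\Psi(Ks)-\Psi(K_Hs).$$

Here $\Gamma'(s)=(\Psi'(Ks)-\Psi'(K_Hs))K+\Psi'(K_Hs)(K-K_H)$. Lemma 2.1 gives $\|\Gamma'(s)\|\le LH(1+\|s\|)$.

Start from $s_0=0$. Given $s_j$, put $q_j=q-\Gamma(s_j)$, solve $\xi=K_H(q_j-\Psi(\xi))$ within $\tau/(4L)$, and set $s_{j+1}=q_j-\Psi(\xi)$. An exact $\xi$ would give $s_{j+1}+\Psi(K_Hs_{j+1})=q_j$. Subtract the equation for $s^*$ and use $\|(I+cK_H)^{-1}\|\le1+L$. As long as $\|s_j-s^*\|\le\|s^*\|+1$, this yields

$$\|s_{j+1}-s^*\|\le CH\|s_j-s^*\|+\tau/4 .$$

For $n$ above a constant $n_0$, we have $CH\le h^{1/6}\le1/2$. Induction then gives $\|s_j-s^*\|\le h^{j/6}\|s^*\|+\tau/2$. So $C\ell(\tau)$ steps suffice, each costing $O(N+M^3\log(1/\tau))\le CN\ell(\tau)$, and we return $Ks_j$.

For $n\le n_0$, use (2.5) directly. It needs $C\log(1/\tau)\le C\ell(\tau)$ steps. ∎

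Algorithm 1 may take a number of steps that grows like a power of $n$. The next lemma shows that these steps need no sweep over the fine grid, however many nodes enter or leave the active set.

**Lemma 3.3.** *Algorithm 1 can be carried out in $CN\ell(\tau)^2$ operations. Steps 2–6 of Algorithm 2 can be carried out in $CN\ell(\tau_k)^2$ operations.*

*Proof.* Step 1 of Algorithm 1 is covered by Lemma 3.2. The loop uses $v_j$ only through $Qv_j$. On a cell $\omega$ where $\xi=t$, the value of $Q\Phi((w+\xi)/\beta)$ is

$$\psi_\omega(t)=\frac1{\#\omega}\sum_{x\in\omega}\Big[u_a(x)+\frac{(t-t_a(x))^+-(t-t_b(x))^+}{\beta}\Big],\qquad t_a=\beta u_a-w,\quad t_b=\beta u_b-w .$$

The breakpoints $t_a,t_b$ are bounded by $C$, since $\|w-w^0\|_\infty\le n\tau\le1$.

Restrict $t$ to the lattice $\theta\mathbb Z$, where $\theta=\tau/(2+2\Lambda/\alpha)$. For such $t$, a breakpoint $t'$ satisfies $t'\le t$ exactly when $\lceil t'/\theta\rceil\le t/\theta$. Sort the breakpoints by cell and by these integer keys. Radix sort in base $n$ does this in $CN\ell(\tau)$ operations. Store the partial sums of the unrounded $t_a$ and of the unrounded $t_b$. Each lattice value of $\psi_\omega$ is then obtained exactly by binary search, in $O(\log n)$ operations.

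In step 2, compute $p_H(v_j)$ within $\tau/2$. On each cell it remains to solve $t+\Lambda\psi_\omega(t)=\zeta_\omega$, where $\zeta_\omega$ is the computed value of $p_H(v_j)+\Lambda Qv_j$. The root is bounded by $C$, and the left side has slope in $[1,1+\Lambda/\alpha]$. Bisection on the lattice finds a point within $\theta$ of the root in $C\log(1/\tau)$ evaluations. Its defect is at most $\tau/2$, so (3.1) holds.

One step thus costs $CM^3\log(1/\tau)$. By Lemma 3.1, the whole loop costs at most

$$CM^4\log^2(1/\tau)\le Cn^{4/3}(\log n)^2\ell(\tau)^2\le CN\ell(\tau)^2 .$$

Only the final $v_{j+1}$ is formed on the fine grid.

For GMRES, write $(I+E\mathbf K_H)^{-1}=I-E(I+\mathbf K_HE)^{-1}\mathbf K_H$. The inner inverse is needed only on $X_H^2$. There it is the inverse of a matrix of order $2M^2$, which is assembled and factorized in $O(N+M^6)=O(N)$ operations. Each product with $G\Pi$ then costs $O(N)$. Including orthogonalization, GMRES costs $CN\ell(\tau_k)^2$. Lemma 3.2 covers the remaining steps. ∎

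**Remark 3.1.** The cap on the number of GMRES steps is harmless on fine grids. Suppose that $\mathbf AG(z_k)^{-1}=(I+E\mathbf K)^{-1}$ has norm at most $\kappa$, and that $C\kappa h^{1/6}\le1$ for a sufficiently large $C$. Then $\|(I+E\mathbf K_H)^{-1}\|\le2\kappa$, and

$$\|G\Pi-I\|=\|E(\mathbf K-\mathbf K_H)(I+E\mathbf K_H)^{-1}\|\le h^{1/6}.$$

Hence $j$ steps reduce the linear residual by the factor $h^{j/6}$. The cap therefore allows every $\eta_k\ge\tilde r_k$.

## 4. Convergence analysis

We first prove global convergence, then the local rate, and finally the bounds on iterations and work. Iteration $k$ is called *performed* if Algorithm 2 does not stop in its step 1.

**Lemma 4.1.** *There is $C_1$ such that $V_k=J(u_k)+C_1\sum_{j\ge k}\tau_j$, with the sum over performed iterations, has the following properties. For every performed $k$, we have $r_k>\epsilon/4$ and*

$$0\le V_k-J(u_k)\le C\min\{h,r_k\}^6, \tag{4.1}$$

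$$V_{k+1}+\frac1{C_1}\Big(\frac{r_{k+1}^2}H+H\|u_{k+1}-\bar u_k\|^2\Big)\le V_k-\big(J(u_k)-J(\hat u_k)\big)^+ . \tag{4.2}$$

*Proof.* From $\epsilon<\tilde r_k\le2r_k+\epsilon/2$ we get $\epsilon<\tilde r_k\le4r_k$. Thus $\sum_{j\ge k}\tau_j\le2\min\{h,4r_k\}^6$, which gives (4.1). Step 5 ensures $J(\bar u_k)\le\min\{J(u_k),J(\hat u_k)\}+2\tau_k$. Inserting this in (3.2) gives (4.2). ∎

**Theorem 4.1 (global convergence).** *For every $u_0\in U_{ad}$,*

$$\sum_{k\ge1}r_k^2\le Ch^{1/3}.$$

*For $\epsilon>0$, at most $1+Ch^{1/3}\epsilon^{-2}$ iterations are performed. In an infinite run, $F(z_k)\to0$ and every limit point of $\{u_k\}$ is stationary. If one limit point $u^*$ is an isolated stationary point, then $u_k\to u^*$ and $z_k\to z(u^*)$.*

*Proof.* Sum (4.2) and use $0\le V_k\le C$. This proves the first two claims. In an infinite run, (2.7) gives $F(z(u_k))\to0$. Hence $F(z_k)\to0$, and limit points are stationary by continuity.

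The summation also gives $\|u_{k+1}-\bar u_k\|\to0$, while $\|\bar u_k-u_k\|^2\le4r_k\to0$. A bounded sequence whose increments tend to zero has a connected set of limit points. This proves the last claim. ∎

**Definition 4.1.** Let $u^*$ be stationary, $z^*=z(u^*)$ and $\kappa\ge1$. The point $u^*$ is *$\kappa$-stable with radius $\rho$* if $\|u-u^*\|\le\kappa r(u)$ for all $u\in U_{ad}$ with $\|u-u^*\|\le\rho$. It is *$\kappa$-regular* if $G(z)$ is invertible and $\|\mathbf AG(z)^{-1}\|\le\kappa$ for all $z$ near $z^*$.

Neither notion involves strict complementarity or local optimality.

Choose a constant $\gamma$ with $\gamma\ge1+L\|p(u)\|_\infty$ for all $u\in U_{ad}$ and all data satisfying Assumption 2.1. Let $M_0$ be the least positive integer with

$$\frac{\gamma(1+L)^2}{16M_0^4}\le\frac\alpha2 . \tag{4.3}$$

Put $P=P_{M_0}$ and $X_0=PX$. The dimension $m_0\le M_0^2$ of $X_0$ is bounded independently of $h$.

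Write $y_d=y_d^\perp+b$ with $b=Py_d$. When the target varies, we keep $y_d^\perp$ fixed and let $b$ range over $\mathcal B=\{b\in X_0:\|y_d^\perp+b\|\le R_0\}$, with Lebesgue measure.

**Lemma 4.2.** *Let $c,D,W$ be grid functions with $0\le c\le L$, $0\le D\le1/\alpha$ and $|W|\le\gamma$. If*

$$(A+c)y-Dp=w_1,\qquad (A+c)p+(W+\gamma P)y=w_2,$$

*then $\|(y,p)\|_A\le C(\|w_1\|+\|w_2\|)$. If $W\ge0$, the same holds with the term $\gamma P$ omitted.*

*Proof.* Let $R=(A+c)^{-1}$ and $v=Dp$. Then $y=Rv+Rw_1$ and $p=R(w_2-(W+\gamma P)y)$. Therefore

$$\alpha\|v\|^2\le(v,p)\le-(Rv,(W+\gamma P)Rv)+C\|v\|(\|w_1\|+\|w_2\|).$$

The first term on the right is at most $\gamma\|(I-P)Rv\|^2$. By (2.2), $\|AR\|\le1+L$ and (4.3), this is at most $\frac\alpha2\|v\|^2$. In the second case the corresponding term is nonpositive. In both cases $\|v\|\le C(\|w_1\|+\|w_2\|)$, and the formulas for $y$ and $p$ finish the proof. ∎

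We apply this lemma to differences. Let $u,u'\in U_{ad}$ have pairs $(y,p)$, $(y',p')$ and residuals $r,r'$, computed for the targets $b,b'\in\mathcal B$ respectively. Let $c$ and $W$ be the means of $S'(y)$ and $1+S''(y)p$ along the segment joining the two pairs. Write $\Phi(p/\alpha)-\Phi(p'/\alpha)=D(p-p')$ with $0\le D\le1/\alpha$. By (2.7),

$$\begin{aligned}(A+c)(y-y')-D(p-p')&=w_1,\qquad \|w_1\|\le(r+r')/\alpha,\\ (A+c)(p-p')+W(y-y')&=b-b'.\end{aligned} \tag{4.4}$$

Set $x=b+\gamma Py$ and $x'=b'+\gamma Py'$, a parametrization of Minty type. Add $\gamma P(y-y')$ to the second equation, so that its right side becomes $x-x'$. Lemma 4.2 and $u=Ay+S(y)-f$ then give

$$\|u-u'\|+\|b-b'\|\le C\big(\|x-x'\|+r+r'\big). \tag{4.5}$$

**Lemma 4.3.** *Let $u^*$ be stationary.*

*(a) If $u^*$ is $\kappa$-regular, it is $C\kappa$-stable with some positive radius.*

*(b) If $1+S''(y^*)p^*\ge\kappa_1>0$, then $u^*$ is $C$-regular, and $C$-stable with radius $\kappa_1/C$.*

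*(c) For almost every $b\in\mathcal B$, every stationary point is $\kappa$-regular for some $\kappa$.*

The hypothesis of (b) is the positivity condition of [1, Assumption 3.1], where $S$ is printed in place of $S''$.

*Proof.* (a) Since $\Phi$ is piecewise affine, $\Phi(v)-\Phi(v^*)=\partial\Phi(v)(v-v^*)$ for $v$ near $v^*$, even at a kink. Taylor's formula for the other terms gives, near $z^*$,

$$\|F(z)-G(z)(z-z^*)\|\le C\|z-z^*\|_A^2 . \tag{4.6}$$

Thus $\|z-z^*\|_A\le2\kappa\|F(z)\|$ near $z^*$. Now take $z=z(u)$ and use Lemma 2.2 and (2.7).

(b) We have $1+S''(y)p\ge0$ whenever $\|z-z^*\|_A\le\kappa_1/C$. Apply the second case of Lemma 4.2 to $G(z)$, and to (4.4) with $u'=u^*$ and $b'=b$. The proof of that case works for any fixed upper bound on $W$.

(c) At each node, replace $\Phi(p/\alpha)$ by one of $u_a$, $u_b$, $p/\alpha$. This produces finitely many $C^2$ maps $F_\pi(z,b)$. Let $\mathcal Z_\pi$ be the set of zeros of $F_\pi$ at which its full derivative is onto. It is a manifold of dimension $m_0$.

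By Sard's theorem, almost every $b$ is a regular value of all the projections $\mathcal Z_\pi\to X_0$. For such $b$, the matrix $\partial_zF_\pi$ is invertible at every $(z,b)\in\mathcal Z_\pi$. Indeed, a kernel vector $\zeta$ would give a tangent vector $(\zeta,0)$ annihilated by the projection.

Let $F(z^*)=0$ for such a $b\in\mathcal B$. If $F_\pi(z^*,b)=0$, then $(z^*,b)\in\mathcal Z_\pi$, because Lemma 4.2 shows that the derivative is already onto on the subspace $\delta b=-\gamma P\delta y$. For $z$ near $z^*$, we have $G(z)=\partial_zF_\pi(z,b)$ for some $\pi$ with $F_\pi(z^*,b)=0$. Regularity follows by continuity. ∎

**Theorem 4.2 (superlinear convergence with a factor that vanishes under refinement).** *Consider an infinite run from any starting point, and let $u^*$ be a limit point of $\{u_k\}$.*

*(a) If $u^*$ is $\kappa$-stable with radius $\rho$, then $z_k\to z^*$. For every $k$ with $\|u_k-u^*\|\le\rho$,*

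$$r_{k+1}\le C\kappa\,h^{1/6}\,r_k .$$

*(b) If $u^*$ is $\kappa$-regular, then for all large $k$,*

$$r_{k+1}\le C\kappa\,h^{1/6}\,(\eta_k+\kappa^2r_k)\,r_k,\qquad C^{-1}r_k\le\|z_k-z^*\|_A\le C\kappa r_k .$$

*Thus $z_k\to z^*$ Q-superlinearly if $\eta_k\to0$, and Q-quadratically if $\eta_k=O(r_k)$.*

*(c) If $1+S''(y^*)p^*\ge\kappa_1>0$, then (a) and (b) hold with $\kappa$ and $\rho$ independent of $h$. For almost every $b\in\mathcal B$, they hold for every infinite run, with some $\kappa$ and $\rho$.*

*Proof.* (a) A stable point is isolated, so $u_k\to u^*$ and $z_k\to z^*$ by Theorem 4.1. Hence $V_k$ decreases to $J(u^*)$. From $V_{k+1}\ge J(u^*)$, (4.1) and (4.2), we get

$$r_{k+1}^2\le CH\big(\min\{J(u_k),J(\hat u_k)\}-J(u^*)+Cr_k^6\big). \tag{4.7}$$

Stability and (2.7) give $J(u_k)-J(u^*)\le C\kappa^2r_k^2$. Since $H\le2h^{1/3}$ and $r_k\le C_2$, (a) follows.

(b) By Lemma 4.3(a), part (a) applies. For large $k$ we have $\|z_k-z^*\|_A\le C\kappa r_k$ and $\|F(z_k)\|\le Cr_k$. The matrix $G(z_k)$ is invertible and $\ell(\tau_k)\to\infty$, so GMRES eventually attains (3.5); see also Remark 3.1. By (4.6),

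$$\|z_k+d_k-z^*\|_A\le\kappa\big(\eta_k\|F(z_k)\|+C\|z_k-z^*\|_A^2\big)\le C\kappa(\eta_k+\kappa^2r_k)r_k . \tag{4.8}$$

The trial control satisfies $\|\hat u_k-u^*\|\le\|\hat p_k-p^*\|/\alpha$. Hence $\|\hat u_k-u_k\|=O(r_k)$, and the reset in step 4 does not occur for large $k$.

Moreover, $r(\hat u_k)\le\|\hat p_k-p(\hat u_k)\|\le C\|\hat p_k-p^*\|$. So (2.7) gives $J(\hat u_k)-J(u^*)\le C\|\hat p_k-p^*\|^2$. Inserting this and (4.8) into (4.7) proves the first estimate.

It remains to bound $r_k$ by the error. Let $\nu^*=p^*-\alpha u^*$. At a node where $\nu^*\ne0$, the function $p(u_k)-\alpha u_k$ eventually has the sign of $\nu^*$ and stays away from zero. Since $r_k\to0$, it follows that $u_k=u^*$ at that node for large $k$. Thus $\nu^*\in N_{ad}(u_k)$, and

$$r_k\le\|\nabla J(u_k)-\nabla J(u^*)\|\le C(\|z_k-z^*\|_A+\tau_k).$$

The term $\tau_k\le Cr_k^6$ is absorbed into the left side for large $k$.

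(c) This follows from Lemma 4.3. ∎

The last theorem bounds the entire run, including the time spent far from the limit or near saddle points. Let $k_\epsilon$ be the largest number of performed iterations, taken over all starting points, all forcing terms and all choices that Algorithm 2 allows.

**Theorem 4.3 (bounded iteration count and linear work).** *Let $0<\epsilon<1$. Algorithm 2 uses at most $CN\ell(\epsilon)^2(1+k_\epsilon)$ operations. It yields a control with $r(u)\le\epsilon$ and a pair with $\|F(z)\|\le C\epsilon$.*

*(a) Suppose that $J$ takes at most $\mu$ values on the stationary set $\mathcal S$, and that $\operatorname{dist}(u,\mathcal S)\le\kappa r(u)$ on $U_{ad}$, with $\kappa\ge1$. Then*

$$k_\epsilon\le C\mu\kappa^2\,\ell(\epsilon).$$

*(b) Under Assumption 2.1 alone, $k_\epsilon(b)\le\bar k_\epsilon(b)$ for a Borel function $\bar k_\epsilon$ with*

$$\int_{\mathcal B}\bar k_\epsilon(b)\,db\le C\,\ell(\epsilon).$$

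*In particular, let $\epsilon=h^s$ with $s>0$. In case (a), the method needs at most $C\mu\kappa^2(1+s)$ iterations and $C\mu\kappa^2(1+s)^3N$ operations. If $b\in\mathcal B$ is random with density at most $\varrho$, the expected numbers are at most $C\varrho(1+s)$ and $C(1+\varrho)(1+s)^3N$.*

*Proof.* *Work.* For a performed $k$ we have $\tau_k\ge(k+1)^{-2}(h\epsilon)^6$, and $k\le C\epsilon^{-2}$ by Theorem 4.1. Hence $\ell(\tau_k)\le C\ell(\epsilon)$. In step 1 it suffices to evaluate $r_k$ within $\min\{h,\epsilon/4\}$ and add $\epsilon/4$. At termination, this evaluation also supplies the pair $z$. Lemmas 3.2 and 3.3 now give the operation count.

*Counting by scales.* For $0<t\le C_2$, let $\mathcal M(t)$ be the least number of intervals of length $t^2$ that cover

$$\{J(u):u\in U_{ad},\ r(u)\le t\}.$$

Consider the performed $k$ with $h^{1/6}t<r_k\le t$. By (4.1), their values $V_k$ lie in $\mathcal M(t)$ intervals of length $Ct^2$. If $k<k'$ are two such indices, then (4.2) gives

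$$V_k-V_{k'}\ge\frac{r_{k'}^2}{C_1H}\ge\frac{t^2}{2C_1}.$$

So there are at most $C\mathcal M(t)$ of them.

Put $t_j=C_2h^{j/6}$ for $j\ge0$. Every performed iteration has $\epsilon/4<r_k\le C_2$. Therefore

$$k_\epsilon\le C\sum_{j:\ t_j>\epsilon/4}\mathcal M(t_j), \tag{4.9}$$

and the sum has at most $C\ell(\epsilon)$ terms.

*(a)* Let $r(u)\le t$, and let $u^*$ be a nearest stationary point. Applying (2.7) in both directions gives $|J(u)-J(u^*)|\le C\kappa^2t^2$. Thus $\mathcal M(t)\le C\mu\kappa^2$, and (4.9) applies.

*(b)* Indicate the dependence on $b$ by a subscript, and fix $t$. All points $x=b+\gamma Py(u)$ lie in a ball of radius $C$ in $X_0$. Cover this ball by at most $Ct^{-m_0}$ cubes of side $t$. Say that $b$ *meets* a cube if the cube contains $b+\gamma Py(u)$ for some $u$ with $r_b(u)\le t$.

Estimate (4.5) has two consequences. First, all $b$ that meet a given cube $\mathcal Q$ lie in one ball $B_{\mathcal Q}\subset X_0$ of radius $Ct$. Second, for fixed $b$, any two controls with residual at most $t$ that lead to the same cube are within $Ct$ of each other. By (2.7), their objective values differ by at most $Ct^2$. Hence

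$$\mathcal M_b(t)\le C\sum_{\mathcal Q}\mathbf 1_{B_{\mathcal Q}}(b).$$

The right side is a Borel function of $b$, and its integral is at most $Ct^{-m_0}(Ct)^{m_0}\le C$. Inserting it into (4.9) defines $\bar k_\epsilon$ and proves (b).

The final statement follows from $\ell(h^s)=1+s$. ∎

**Remark 4.1.** Suppose that $1+S''(y)p\ge0$ on the convex hull of $\{z(u):u\in U_{ad}\}$, as is the case for affine $S$. Then (4.4) and Lemma 4.2 show that part (a) applies with $\mu=1$ and $\kappa=C$. Part (a) also allows nonisolated stationary points. The order $N$ cannot be improved, since the output has $2N$ entries.

## 5. Conclusion

Replacing the line search of the semismooth Newton–GMRES method by a cellwise search removes the compactness and strict complementarity hypotheses. It also multiplies the local convergence quotient by $O(h^{1/6})$. Any accuracy $h^s$ is then reached in $O(N)$ operations, under a mesh-independent error bound or on average over finitely many coefficients of the target.

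These results concern stationary points of the discrete problem, which need not be global minimizers. They are asymptotic in $h$, and the constant obtained in Theorem 4.3(b) grows at least exponentially with $m_0$. The operation count assumes exact arithmetic. Marching is unstable in floating point, and replacing it by the fast sine transform adds a factor $\log(1/h)$ to the work without changing the iteration bounds. The method has not been tested numerically.
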